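# Learning the Strategy to Commit To When Follower Types Are Unknown and Unobserved

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader in a Bayesian Stackelberg game may know neither the payoffs of the follower types nor their probabilities, and may see only the action that each follower takes. The responses of different types can then cancel and conceal the region where she should play. We show that she can still learn if the follower has few actions. With $d$ leader actions, $k$ follower actions and at most $\tau$ types, $(k^k d\tau/(\delta\epsilon))^{O(k^2)}$ samples suffice to come within $\epsilon$ of the best utility that survives every perturbation of her strategy of $\ell_1$-size $\delta$. This is polynomial for every fixed $k$, with no assumption on the follower's payoffs or the prior. The guarantee extends to an adversarial sequence of types that is fixed in advance. If the follower's payoffs are drawn independently and uniformly from ranges of inverse polynomial width, it holds in expectation against the exact Stackelberg value. We also show that, for fixed $k$, the worst case requires $\Omega((d/\delta)^{k-1})$ samples.

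## 1 Introduction

In a Stackelberg game, a leader commits to a mixed strategy and a follower best-responds to it. In a Bayesian game the follower has one of several types, and the best commitment depends on their payoffs and probabilities [7]. A leader who lacks this information can try out strategies and watch what happens.

Letchford, Conitzer and Munagala [14] began the study of such learning. For several types they gave two results. If the leader is told each follower's type, she can learn the payoffs. If she knows the payoffs, she can learn enough about the prior from actions alone. This leaves the case in which she knows neither and sees only actions. That is the position of a defender who does not know what kinds of attackers exist, and whose attackers do not identify themselves.

The following game, with two equally likely types, shows what changes.

| Type 1 | L | R |
|---|---|---|
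| U | (0,0) | (1,40) |
| D | (0,0) | (1,−60) |

| Type 2 | L | R |
|---|---|---|
| U | (0,0) | (1,−39) |
| D | (0,0) | (1,61) |

Type 1 plays R when U has probability at least $.60$, and type 2 plays R when U has probability at most $.61$. In the window $[.60,.61]$ the leader gets 1. If types are visible, two binary searches find the window. If they are not, every strategy outside the window produces a fair coin flip.

Bollini et al. [5] use cancellation of this kind to prove that, under action feedback, regret can be exponential in the bit length of the payoffs. They therefore turn to visible types. Their result shows that the leader must pay for the narrowness of the window. It leaves open how she pays for the dimension. With $d$ leader actions, a window of width $\delta$ can occupy a $\delta^{\Omega(d)}$ fraction of the simplex, so a grid search is exponential in $d$.

We show that polynomially many samples suffice whenever the number $k$ of follower actions is fixed. Let $V_\delta$ be the best utility that the leader can guarantee if her strategy may be perturbed by $\delta$ in $\ell_1$.

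- She can come within $\epsilon$ of $V_\delta$ with $(k^k d\tau/(\delta\epsilon))^{O(k^2)}$ samples (Theorem 1). Regions may be tiny, hyperplanes may coincide, and types may be rare.
- For fixed $k$ and rational payoffs, the learning phase can be made to run in polynomial time (Theorem 2). We make no such claim for the final optimization.
- The same guarantee holds on average against any sufficiently long sequence of types fixed in advance (Theorem 3).
- If the follower's payoffs are drawn independently and uniformly from ranges, the exact Stackelberg value can replace $V_\delta$ in expectation, at a cost polynomial in the inverse width for fixed $k$ (Theorem 4).
- In the worst case, the exponents of both $d$ and $1/\delta$ must be at least $k-1$ (Theorem 5).

As far as we know, the upper bound is new even for $k=2$. It rests on a geometric fact. Types can cancel one another almost everywhere, but a window that survives a slight blur always leaves a detectable trace near some strategy that mixes at most $k$ actions.

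For a single type, exact learning is polynomial when $d$ or $k$ is fixed, and exponential in general [15, 1]. Balcan et al. [2] handle adversarial sequences of types whose payoffs are known. Vurankaya and Topcu [17] learn to persuade a binary-action receiver who has an unknown private signal; there the response is monotone along a suitable line, so nothing cancels. Our benchmark is close to the robust equilibria of Gan et al. [10].

Our population of followers is a mixture of linear classifiers. Sparse binary mixtures have been recovered from queries under structural assumptions [11]. The closest work in technique is that of Chen, Klivans and Meka [6], who learn any one-hidden-layer ReLU network from exact queries, in mean square under a Gaussian. We borrow their idea of clustering nearby hyperplanes and separating the others along a random line; a related projection argument appears in [8]. We need more, because our regions have several facets, our queries are confined to the simplex, and our estimate must be accurate at every point. Passing from a function to its jumps across a hyperplane is familiar from the exact theory of Varchenko and Gelfand [16].

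Section 2 sets up the model. Section 3 gives the algorithm and the main theorem, and Section 4 gives the extensions and the lower bound. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and definitions

The leader has $d\ge2$ actions and the follower has $k\ge2$ actions and at most $\tau$ types. We write $r=k-1$. Leader strategies are points $x$ of the simplex $\Delta$, whose affine hull is $E$. Norms are Euclidean unless marked otherwise.

The leader's utility $u_l(x,j)\in[0,1]$ for follower action $j$ is linear in $x$ and does not depend on the type. Type $\theta$ has probability $P(\theta)$ and a utility $u_f(\theta,x,j)$ that is linear in $x$. It plays a best response, breaking ties in the leader's favor and then by index. Let $p_j(x)$ be the probability that the follower plays $j$, and let

$$U(x)=\sum_j p_j(x)\,u_l(x,j),\qquad \mathrm{OPT}=\max_x U(x),\qquad V_\delta=\sup_{x\in\Delta}\ \inf_{y\in\Delta,\ \|y-x\|_1\le\delta}U(y).$$

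If the responses at an optimal strategy remain best responses on a region of positive volume, as assumed in [5], then $V_\delta\to\mathrm{OPT}$ as $\delta\to0$.

The leader knows $u_l$ and the bound $\tau$. In one *sample* she commits to a strategy, a fresh type is drawn, and she sees only its action.

An *$(r,M)$-sum* on a Euclidean space is a function $f=\sum_{a=1}^M c_a\mathbf 1_{P_a}$, where $|c_a|\le1$ and each $P_a$ is defined by at most $r$ strict affine inequalities. The boundaries of the nonconstant inequalities are the *hyperplanes of $f$*. Whenever convenient, we simplify terms so that the hyperplanes within each term are distinct.

A type plays $j$ when $j$ beats each of the other $r$ actions. Each comparison is one inequality: in $u_f$, or in $u_l$ if the two columns of $u_f$ are identical, or a constant one if those of $u_l$ are identical too. So $p_j$ equals an $(r,\tau)$-sum away from the hyperplanes of that sum. We use this sum to extend $p_j$ to $E$.

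The *blur* of $f$ at scale $\rho$ is $\tilde f(x)=\mathbb E f(x+\rho\xi)$, where $\xi$ is a standard Gaussian vector parallel to the space.

### 2.2 Known results and techniques

We use three standard tools.

- *Nets* [4]. Let a semialgebraic family of sets cut at most $\Pi(m)$ subsets out of any $m$ points. Then $m\ge8/\beta$ independent draws from a distribution miss some member of measure at least $\beta$ with probability at most $2\Pi(2m)2^{-\beta m/2}$.
- *Hoeffding's inequality* [12]. The mean of $m$ draws from a population in $[0,1]$, with or without replacement, errs by more than $t$ with probability at most $2e^{-2mt^2}$.
- *Hedge* [9]. With $n$ options and $B$ rounds of observed rewards in $[0,1]$, Hedge has average regret $O(\sqrt{\log n/B})$ on every sequence.

### 2.3 Visualization

For $k=2$, each type cuts the simplex with one hyperplane, and any such hyperplane meets an edge. For $k=3$, the three regions of a type meet along a flat of codimension two. If that flat meets the simplex, it meets a triangular face. In general, every feature of a single type is visible on a face with at most $k$ vertices, and there are at most $d^k$ such faces.

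The difficulty is that we see only the sum over types. Features can cancel on these faces, or come so close to cancelling that no affordable sample separates them. We must show that whatever is invisible near the small faces is negligible everywhere.

## 3 Learning Stackelberg strategies from actions alone

Fix $\delta,\epsilon,\zeta\in(0,1)$, where $\zeta$ is the failure probability. Decreasing $\delta$ only increases $V_\delta$, so we assume $\delta\le\epsilon$. Set $\alpha=\epsilon/(16k)$, $M=2\tau$, and

$$Y=\max\{100,\ d,\ 8^r r!\,M/\alpha\},\qquad R=3kY,\qquad \rho=\frac{\delta}{8dR},$$

$$Z=\max\{Y^2,\ 2/\rho\},\qquad \gamma=Z^{-k},\qquad \omega=\rho Z^{-7k}.$$

Then $Z=(k^kd\tau/(\delta\epsilon))^{O(1)}$. We work on the slightly shrunken simplex $K=(1-\delta/4)\Delta+\frac{\delta}{4d}\mathbf 1$. Every point of $E$ within $\rho R$ of $K$ has all coordinates at least $\delta/(8d)$.

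> **SMALL FACES**
> 1. Draw a test set $Q$ of strategies, each a perturbed mixture of at most $k$ vertices of $K$.
> 2. Sample each $q\in Q$ until every $p_j(q)$ is known to within $\gamma/3$.
> 3. For each $j$, choose an $(r,\tau)$-sum $h_j$ that is within $\gamma/3$ of these estimates on $Q$.
> 4. Find $\hat x\in K$ that maximizes $\hat U(x)=\sum_j u_l(x,j)\,\tilde h_j(x)$.
> 5. Sample several random perturbations of $\hat x$ and return the best one.

**Step (1).** The following lemma is the core of the paper. It is stated for the blur at scale 1, and for general $K$, $r$, $M$, $Y$ and $Z$. A *slab of width $t$* is the region between two parallel hyperplanes at distance $t$.

**Lemma 1.** *Let $Y\ge100$ and $Z\ge Y^2$. Let $f$ be an $(r,M)$-sum on a space of dimension at most $Y$, with $1\le M\le Y/r!$. Let $K$ be a polytope of diameter at most $Z$, and suppose that $|\tilde f(x)|\ge8^r r!\,M/Y$ for some $x\in K$. Then there are a point $y_0$ on a face of $K$ of dimension at most $r$, and a probability measure $\nu$, such that:*

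*(a) for $\nu$-almost every $z$, $\|z-y_0\|\le3(r+1)Y$ and $|f(z)|\ge Z^{-r-1}$;*

*(b) $\nu\le Z^{4(r+1)^2}\,\mathcal N(y_0,I)$;*

*(c) every slab of width $t$ has $\nu$-measure at most $Z^{7r+1}t$.*

The proof, in Appendix A, is by induction on $r$. If $\tilde f$ is small at a vertex and large at $x$, then some cluster of nearly equal hyperplanes accounts for much of the change. The total jump of $f$ across this cluster is a sum with one less inequality per term, so induction finds a place where the jump is large. Property (c) keeps the other hyperplanes away from most points of that place. Hence $f$ itself is large on a thin layer next to the cluster.

To apply the lemma, call a point a *center* if it is a convex combination of at most $k$ vertices of $K$ with weights that are multiples of $1/\lceil Z^3\rceil$. Let $\mu$ be the distribution of $y+\rho\xi$ for a uniformly random center $y$. The test set $Q$ consists of $Z^{O(k^2)}\log(2/\zeta)$ draws from $\mu$, with those outside $\Delta$ discarded.

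**Lemma 2.** *With probability at least $1-\zeta$, the following holds for all $(r,M)$-sums $f$ at once. If $\max_K|\tilde f|>\alpha$, then some $q\in Q$ within $\rho R$ of $K$ has $|f(q)|\ge\gamma$ and is farther than $\omega$ from every hyperplane of $f$.*

The proof is in Appendix A. It works for any value of $M$ in the parameters above.

**Steps (2–3).** We sample each test point $O(\gamma^{-2}\log(k|Q|/\zeta))$ times. Suppose that all estimates are accurate. Then $p_j$ itself qualifies in Step (3), since $Q$ almost surely avoids its hyperplanes. Whichever $h_j$ is chosen, $p_j-h_j$ is an $(r,2\tau)$-sum of absolute value less than $\gamma$ on $Q$. By Lemma 2,

$$|\tilde p_j-\tilde h_j|\le\alpha\quad\text{everywhere on }K.\tag{1}$$

**Steps (4–5).** For $x\in K$, define the random strategy $X(x)$ to be $x+\rho\xi$ if $\|\xi\|\le R$, and $x$ otherwise. It lies in $\Delta$, and $\|X(x)-x\|_1\le\delta/8$.

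**Lemma 3.** *If (1) holds for all $j$, then $|\hat U(x)-\mathbb E\,U(X(x))|\le\epsilon/4$ for all $x\in K$.*

*Proof.* Replacing each $\tilde h_j$ by $\tilde p_j$ changes $\hat U(x)$ by at most $k\alpha$ and gives $\mathbb E\sum_j u_l(x,j)\,p_j(x+\rho\xi)$. The quantity inside this expectation lies in $[0,1]$. It is almost surely within $\delta/8$ of $U(X(x))$ when $\|\xi\|\le R$, and $\Pr[\|\xi\|>R]\le d/R^2\le\alpha$. Finally, $(k+1)\alpha+\delta/8\le\epsilon/4$. ∎

We can now prove the main result.

**Theorem 1.** *In every game with at most $\tau$ types, SMALL FACES returns, with probability at least $1-\zeta$, a strategy $x$ with $U(x)\ge V_\delta-\epsilon$. The number of samples is*

$$\left(\frac{k^k\,d\,\tau}{\delta\epsilon}\right)^{O(k^2)}\log^2\frac2\zeta .$$

*Proof.* Assume (1). Every $x^*\in\Delta$ is within $\ell_1$-distance $\delta/2$ of some $x'\in K$, and then $X(x')$ is always within $\delta$ of $x^*$. Hence $\sup_{x'\in K}\mathbb E\,U(X(x'))\ge V_\delta$. Two applications of Lemma 3 give $\mathbb E\,U(X(\hat x))\ge V_\delta-\epsilon/2$.

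Since $U\le1$, a draw of $X(\hat x)$ has utility at least $V_\delta-3\epsilon/4$ with probability at least $\epsilon/4$. Step (5) makes $O(\epsilon^{-1}\log(2/\zeta))$ draws, estimates the utility of each to within $\epsilon/8$, and returns the best. There are four ways to fail: the test set, its estimates, the draws, and their estimates. Running each with failure probability $\zeta/4$ completes the proof. ∎

Steps (1)–(3) do not adapt to the observed responses, but Step (3) is a brute-force search. Adaptive sampling removes this search.

**Theorem 2.** *Fix $k$, and suppose that all payoffs are rational numbers of at most $L$ bits, where $L$ is known. Use $M=\tau+(\tau k+1)^r$ in the parameters above. Then explicit sums $h_j$ satisfying (1) can be found, with probability at least $1-\zeta$, with samples and time polynomial in $d,\tau,L,1/\delta,1/\epsilon$ and $\log(1/\zeta)$.*

The proof is in Appendix B. Step (4) then needs no samples, but it remains a hard optimization problem. Finding an optimal commitment is NP-hard even when the game is known and $k=2$ [14].

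## 4 Extensions and limits

The full proofs for this section are in Appendix C.

### 4.1 Learning against an arbitrary sequence of types

Suppose that the types in rounds $1,\dots,T$ are chosen in advance by an adversary, from an unknown set of at most $\tau$ types. The leader knows $T$ and still sees only actions. Define $V_\delta$ and OPT using the empirical distribution of the sequence.

**Theorem 3.** *If $T\ge T_0$, for a suitable $T_0=(k^kd\tau/(\delta\epsilon))^{O(k^2)}$, then the leader can obtain expected average utility at least $V_\delta-\epsilon$.*

Because the test set is fixed in advance, the leader can sample it at random times within a block of rounds. She then learns how every strategy would have performed in that block. Exploration in blocks is also used in [2], for known types.

### 4.2 Reaching the exact optimum with ranges

A gap between $V_\delta$ and OPT requires a coincidence among the payoffs, and a little randomness makes such coincidences rare.

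**Theorem 4.** *Fix the prior or the sequence of types. Suppose that each follower payoff is then drawn once, independently and uniformly, from a subinterval of $[0,1]$ of length at least $\sigma$. Then $\mathbb E[\mathrm{OPT}-V_\delta]\le3\tau kd\,\delta/\sigma$. Consequently, for a leader who knows $\sigma$:*

*(i) $(k^kd\tau/(\sigma\epsilon))^{O(k^2)}$ samples suffice to find $x$ with $\mathbb E[\mathrm{OPT}-U(x)]\le\epsilon$;*

*(ii) in the setting of Theorem 3, the expected regret against the best fixed strategy in hindsight can be kept below $(k^kd\tau/\sigma)^{O(1)}\,T^{1-\Omega(1/k^2)}$.*

Thus, for fixed $k$, the negative result of [5] does not survive an inverse polynomial perturbation of the payoffs. The argument is in the spirit of [3].

### 4.3 A lower bound

**Theorem 5.** *Let $d\ge k\ge2$, $\delta\le1/(4k)$ and $\epsilon<1/k^2$. Suppose that an algorithm uses at most $n$ samples and, in every game with at most $k^3$ types, returns $x$ with $U(x)\ge V_\delta-\epsilon$ with probability at least $2/3$. Then*

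$$n\ \ge\ \frac23\left(\frac{d}{32k^3\delta}\right)^{k-1}-1 .$$

The construction hides a window with $k$ facets, and so extends the constant-size example of [5]. To make the types cancel outside the window, it uses a signed decomposition of a simplex into cones, of the kind in [13].

## 5 Conclusion

For any fixed number of follower actions, a leader who knows nothing about the types except a bound on their number, and who sees only actions, can compete with the best stable commitment after polynomially many samples. Both qualifications are necessary in the worst case. The exponent must grow with $k$, and the cost must grow polynomially with $1/\delta$.

The exponent is at least $k-1$ and at most $O(k^2)$, and we have not determined it. The bounds are also far too large for direct use. It would be interesting to find natural conditions on the types under which the cost is polynomial in $k$ as well.

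## References

1. F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, and N. Gatti. The sample complexity of Stackelberg games. arXiv:2405.06977, 2024.
2. M.-F. Balcan, A. Blum, N. Haghtalab, and A. Procaccia. Commitment without regrets: Online learning in Stackelberg security games. In *EC*, 2015.
3. R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*, 35(4), 2006.
4. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 36(4), 1989.
5. M. Bollini, F. Bacchiocchi, S. Coutts, M. Castiglioni, and A. Marchesi. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771, 2026.
6. S. Chen, A. Klivans, and R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.
7. V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. In *EC*, 2006.
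8. N. Doss, Y. Wu, P. Yang, and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51(1), 2023.
9. Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55(1), 1997.
10. J. Gan, M. Han, J. Wu, and H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990, 2023.
11. V. Gandikota, A. Mazumdar, and S. Pal. Recovery of sparse linear classifiers from mixture of responses. arXiv:2010.12087, 2020.
12. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
13. J. Lawrence. Polytope volume computation. *Mathematics of Computation*, 57, 1991.
14. J. Letchford, V. Conitzer, and K. Munagala. Learning and approximating the optimal strategy to commit to. In *SAGT*, 2009.
15. B. Peng, W. Shen, P. Tang, and S. Zuo. Learning optimal strategies to commit to. In *AAAI*, 2019.
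16. A. Varchenko and I. Gelfand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 21, 1987.
17. I. A. Vurankaya and U. Topcu. Learning to persuade privately informed receivers. arXiv:2607.28342, 2026.

# APPENDIX

## A Omitted proofs from Section 3

### Proof of Lemma 1

We use induction on $r$, with $Y$ and $Z$ fixed. Put $\beta=8^r r!/Y$. Since $|f|\le M$, we have $\beta\le1$. Together with $Y\ge100$, this gives $3(r+1)Y\le Y^2\le Z$. Fix a vertex $v$ of $K$, and let $\varphi$ be the standard normal density.

**The vertex case.** Suppose that $|\tilde f(v)|\ge\beta M/2$. This is automatic when $f$ is constant, and in particular when $r=0$. Then $|f(v+\xi)|\ge\beta M/4\ge1/Z$ with probability at least $\beta/4\ge1/(4Y)$. By Markov's inequality, $\|\xi\|>3Y$ with probability at most $1/(9Y)$.

Let $\nu$ be $\mathcal N(v,I)$ conditioned on the first event and on $\|\xi\|\le3Y$. We have conditioned on an event of probability at least $1/Z$, so (a)–(c) hold with $y_0=v$.

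From now on, $r\ge1$ and

$$|\tilde f(x)-\tilde f(v)|>\beta M/2.\tag{2}$$

**Clusters.** Let $i$ range over the pairs consisting of a term and one of its inequalities. There are $N\le rM\le Y$ of them. Write the hyperplane of $i$ as $H_i=\{\ell_i=0\}$, where $\ell_i$ is affine with unit gradient $w_i$. We use the following metric on hyperplanes:

$$D(H_i,H_m)=\min_{\pm}\big(\|w_i\mp w_m\|+|\ell_i(v)\mp\ell_m(v)|\big).$$

Join $i$ and $m$ when $D(H_i,H_m)\le\eta:=Z^{-3}$, and call the connected components *clusters*.

In each cluster $C$, pick one of the functions and call it $\ell_C$, with gradient $n_C$. Choose the signs of the others so that

$$\|w_i-n_C\|+|\ell_i(v)-\ell_C(v)|\le\eta':=Y\eta\qquad(i\in C).$$

Let $c_i$ be the coefficient of the term of $i$ if that term requires $\ell_i>0$, and its negative otherwise. Put $\kappa_i=w_i\cdot n_C=1-\|w_i-n_C\|^2/2$, so that $1\le1/\kappa_i\le1+\eta'$.

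The line through a point $z$ in direction $n_C$ meets $H_i$ at

$$z_i=z+t_i(z)\,n_C,\qquad t_i(z)=-\ell_i(z)/\kappa_i .$$

Let $\chi_i(z)$ indicate that $z_i$ satisfies the other inequalities in the term of $i$, and define

$$G_C(z)=\sum_{i\in C}c_i\,\chi_i(z).$$

This function is constant in direction $n_C$. On every hyperplane orthogonal to $n_C$ it is an $(r-1,|C|)$-sum, and its blur is the same whether taken in that hyperplane or in the whole space.

**Descending to one cluster.** Let $u$ be the unit vector from $v$ toward $x$, and let $y\in[v,x]$. By the divergence theorem, the derivative in direction $u$ of the Gaussian measure of a polyhedron is a sum over its facets. Each facet contributes its Gaussian surface integral times the inner product of $u$ with its inward normal. We parametrize the facet on $H_i$ by $y+n_C^\perp$, which introduces an area factor $1/\kappa_i$. This gives

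$$\partial_u\tilde f(y)=\sum_C\sum_{i\in C}c_i\,\frac{w_i\cdot u}{\kappa_i}\ \mathbb E\big[\chi_i(z)\,\varphi(t_i(z))\big],$$

where, for each $C$, $z$ is standard Gaussian on $y+n_C^\perp$ with mean $y$.

We simplify each summand in three steps, using that $\varphi$ is even, $\varphi\le1/2$, $|\varphi'(t)|\le1$ and $|t\varphi'(t)|\le1$.

- Replacing $w_i\cdot u/\kappa_i$ by $n_C\cdot u$ changes this factor by at most $2\eta'$, and the summand by at most $\eta'$.
- Replacing $\varphi(\ell_i(z)/\kappa_i)$ by $\varphi(\ell_i(z))$ costs at most $\eta'$.
- Replacing $\ell_i(z)$ by $\ell_C(z)=\ell_C(y)$ costs at most $\mathbb E|\ell_i(z)-\ell_C(z)|\le\eta'(Z+2)$.

Hence

$$\Big|\partial_u\tilde f(y)-\sum_C(n_C\cdot u)\,\varphi(\ell_C(y))\,\tilde G_C(y)\Big|\le2N\eta'Z.\tag{3}$$

Let $t_0=\sqrt{2\ln Y}$, so that $\int_{|t|>t_0}\varphi\le1/Y$. We claim that some cluster $C$ and some $y\in[v,x]$ satisfy

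$$|\ell_C(y)|\le t_0\quad\text{and}\quad|\tilde G_C(y)|\ge\frac{\beta|C|}{8r}.\tag{4}$$

Suppose not, and integrate (3) along the segment, whose length is at most $Z$. The value $\ell_C(y)$ changes at rate $n_C\cdot u$, and $|\tilde G_C|\le|C|$ always. So cluster $C$ contributes at most $|C|(\beta/(8r)+1/Y)$. The error contributes at most $2N\eta'Z^2\le2N/Y$. Since $1/Y\le\beta/(8r)$, the total is at most $4N\beta/(8r)\le\beta M/2$. This contradicts (2).

Fix $C$ and $y$ as in (4), and write $n=n_C$ and $E'=y+n^\perp$. We have $\beta/(8r)=8^{r-1}(r-1)!/Y$ and $1\le|C|\le Y/(r-1)!$. So the induction hypothesis applies to $G_C$ on $E'$, with the polytope $K\cap E'$ and its point $y$. It gives a point $y_0$ and a measure $\nu'$ on $E'$.

The point $y_0$ lies on a face of $K\cap E'$ of dimension at most $r-1$. Intersecting with $E'$ lowers the dimension of the smallest face containing $y_0$ by at most one. So $y_0$ lies on a face of $K$ of dimension at most $r$.

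For $\nu'$-almost every $z$ we have $\|z-v\|\le2Z$. Therefore, for all $i\in C$,

$$|t_i(z)|\le(1+\eta')(t_0+3Z\eta')\le t_0+\tfrac12,\qquad\|z_i-v\|\le3Z-1.\tag{5}$$

**Avoiding the other clusters.** Put $\lambda=Z^{-7r}$. Call $z\in E'$ *clear* if $|\ell_m(z_i)|>\lambda$ for all $i\in C$ and $m\notin C$. We show that the clear points have $\nu'$-measure at least $1/2$.

Fix $i\in C$ and $m\notin C$, and suppose that $|\ell_m(z_i)|\le\lambda$ for some $z$ satisfying (5). Orient $\ell_m$ so that $w_m\cdot w_i\ge0$, and let $w^\perp$ be the component of $w_m$ orthogonal to $w_i$. Then $\|w_m-w_i\|\le\sqrt2\,\|w^\perp\|$. Comparing the values of $\ell_m-\ell_i$ at $z_i$ and at $v$, we get

$$\eta<D(H_i,H_m)\le\lambda+3Z\,\|w_m-w_i\|.$$

As $\lambda\le\eta/2$, it follows that $\|w^\perp\|\ge Z^{-4}/9$.

The map $z\mapsto z_i$ inverts the orthogonal projection from $H_i$ onto $E'$, so it does not shrink distances. Hence the affine function $z\mapsto\ell_m(z_i)$ has gradient of norm at least $\|w^\perp\|$. The points that fail for this pair thus lie in a slab of width $18\lambda Z^4$. By (c) for $\nu'$, this slab has measure at most $18\lambda Z^4Z^{7r-6}=18Z^{-2}$. There are at most $Y^2\le Z$ pairs, and $18/Z\le1/2$.

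**Lifting.** By (b), $\nu'$ is absolutely continuous on $E'$. So for almost every $z$, distinct hyperplanes of $C$ meet the line $z+\mathbb Rn$ at distinct points. Take a clear $z$ with this property and with $|G_C(z)|\ge Z^{-r}$.

On the line, form the union of the intervals $[t_i(z)-\lambda,\ t_i(z)+\lambda]$ over $i\in C$. This union meets no hyperplane of another cluster. The jumps of $f$ inside it therefore add up to exactly $G_C(z)$. Equivalently, $G_C(z)$ is the sum of the increments of $f$ over the at most $N$ components of the union.

So $|f|\ge Z^{-r}/(2N)\ge Z^{-r-1}$ at an endpoint of some component. This endpoint is $z_i\pm\lambda n$ for an outermost crossing $z_i$ of the component, and no hyperplane lies strictly between the two. Hence

$$|f(z_i\pm s\lambda n)|\ge Z^{-r-1}\quad\text{for all }s\in(0,1].$$

There are at most $2N$ choices of $i$ and the sign. One choice works for a set $W$ of points $z$ with $\nu'(W)\ge1/(4Y)$. Let $\nu$ be the law of $z_i\pm s\lambda n$, where $z$ is drawn from $\nu'$ conditioned on $W$, and $s$ is independent and uniform on $(0,1)$. We check the three properties.

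(a) The bound on $|f|$ was just shown. By (5), the distance from $y_0$ is at most $3rY+t_0+1\le3(r+1)Y$.

(b) The density of $\nu$ at $z+tn$ is at most $4YZ^{4r^2}/\lambda$ times the standard Gaussian density on $E'$ centered at $y_0$. It vanishes unless $|t|\le t_0+1$, and there $\varphi(t)\ge1/(7Y^2)$. So its ratio to $\mathcal N(y_0,I)$ is at most $28Y^3Z^{4r^2+7r}\le Z^{4(r+1)^2}$.

(c) Consider a slab of width $t$ with unit normal $w$. If $|w\cdot n|\ge1/2$, the randomness of $s$ bounds its measure by $2t/\lambda\le Z^{7r+1}t$. Otherwise, since $t_i$ has gradient of norm at most $2\eta'$ on $E'$, the function $z\mapsto w\cdot z_i$ has gradient of norm at least $\sqrt3/2-\eta'\ge1/2$. Conditioning on $s$ and using (c) for $\nu'$ bounds the measure by $4Y\cdot Z^{7r-6}\cdot2t\le Z^{7r+1}t$. ∎

### Proof of Lemma 2

For an $(r,M)$-sum $f$, let $S_f$ be the set of points within $\rho R$ of $K$ at which $|f|\ge\gamma$ and whose distance from every hyperplane of $f$ exceeds $\omega$. Suppose that $\max_K|\tilde f|>\alpha$. Measured in units of $\rho$, the hypotheses of Lemma 1 hold, and we obtain $y_0$ and $\nu$. There are at most $Y$ hyperplanes, so (a) and (c) give $\nu(S_f)\ge1-2YZ^{7r+1}Z^{-7k}\ge1/2$.

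The point $y_0$ is a convex combination of at most $k$ vertices of $K$. Rounding its weights gives a center $y_1$ with $\|y_1-y_0\|\le kZ^{-3}\le\rho/R$. Within distance $\rho R$ of $y_0$, the density of $\mathcal N(y_0,\rho^2I)$ is then at most three times that of $\mathcal N(y_1,\rho^2I)$. There are at most $Z^{4k}$ centers, so (b) gives

$$\mu(S_f)\ge\tfrac16Z^{-4k^2-4k}\ge Z^{-7k^2}.$$

It remains to count the subsets that the sets $S_f$ cut out of $m$ points. Each of the at most $Y$ inequalities of $f$ contributes three halfspaces: its own, and two that describe being farther than $\omega$ from its boundary. A halfspace cuts out at most $(m+1)^d$ subsets. Once these subsets are fixed, the values of $f$ at the points are linear in the $M$ coefficients. So each of the conditions $f\ge\gamma$ and $f\le-\gamma$ cuts out at most $(m+1)^{M+1}$ subsets.

In all, $\Pi(m)\le(m+1)^{4Y^2}$. By the net bound, $Z^{O(k^2)}\log(2/\zeta)$ draws hit every $S_f$ of measure at least $Z^{-7k^2}$, with probability at least $1-\zeta$. ∎

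## B Learning in polynomial time

We prove Theorem 2. Fix $j$, and let $\mathcal A$ be the unknown set of at most $N=\tau k$ hyperplanes of $p_j$. We give a procedure that fits $p_j$ on a given list of points. Lemma 2 then extends the fit to all of $K$. The procedure makes polynomially many estimates, so by Hoeffding's inequality we may assume that all of them are accurate.

**Flats and precision.** A *flat* is $E$ or a wall of a flat. A *wall* of a flat $A$ is a hyperplane of $A$ of the form $A\cap H$ with $H\in\mathcal A$. A rational point of $A$ with positive coordinates is *regular* if it lies on no wall of $A$.

Flats have descriptions whose length is bounded by a known polynomial in $d$ and $L$. So, given a flat $A$, we can do the following in polynomial time without knowing $\mathcal A$.

- (P1) For a rational $z\in A$ with positive coordinates, find a ball around $z$ that stays inside $\Delta$ and meets only the walls through $z$.
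- (P2) Find a regular point as close as desired to such a $z$. Given a list $Q$ of regular points, find a regular $v$ such that no segment $[v,q]$, $q\in Q$, meets two walls at the same point.
- (P3) For a segment with regular endpoints, parametrized by $[0,1]$, find a bound $2^b$ on the denominators of the parameters at which it crosses walls.

For (P2), we must avoid the walls, and also the hyperplanes spanned by a point $q$ and the intersection of two walls. All of these have short descriptions. So $z+\sum_i\lambda^iu_i$ avoids them, for a rational basis $(u_i)$ of the directions of $A$ and $\lambda=2^{-\mathrm{poly}}$.

The *grid* of a segment consists of its endpoints and the odd multiples of $2^{-2b-2}$. Grid points are regular. Two consecutive ones enclose at most one crossing point, which continued fractions recover exactly.

**Jumps.** Let $g$ be an $(s,\tau)$-sum on $A$ whose hyperplanes are walls and whose coefficients have absolute values adding up to at most 1. Suppose that we can estimate $g$ at regular points. For a wall $H$, let $g_H$ be the jump of $g$ across $H$ in the direction away from $v$.

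Each term of $g$ contributes at most one term to $g_H$, with one less inequality. So $g_H$ is a sum of the same kind on $H$, with $s-1$ in place of $s$. A regular point of $H$ lies on no other wall of $A$. By (P1), we can therefore estimate $g_H$ there from two estimates of $g$.

**Lemma 4.** *Suppose that $g$ differs by more than $\kappa$ between two grid points of a segment $[v,q]$ from (P2). Then a wall that separates them can be found exactly, with polynomially many estimates of accuracy $\kappa/\mathrm{poly}$.*

*Proof.* Let $D=2b+2$ and $\kappa'=\kappa/(6ND)$. Bisect the range of grid points between the two, for at most $D$ levels. At each level, estimate the increment of $g$ over every current interval to within $\kappa'$. Keep an interval only if this estimate exceeds $2\kappa'$ in absolute value.

A kept interval contains a crossing, so at most $N$ are kept at each level. Hence at most $2ND$ intervals are discarded, each with true increment at most $3\kappa'$ in absolute value. These cannot account for a total of more than $\kappa$. So we reach two consecutive grid points between which $g$ changes by more than $\kappa'$.

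Recover the crossing $z$ between them. It lies on exactly one wall. In the ball given by (P1), $g$ takes two values off this wall, namely its values at the two grid points. Estimates to within $\kappa'/10$ therefore reveal which side a regular point is on. Binary search on the grids of $\dim A-1$ short segments, parallel to $[v,q]$ and displaced in independent directions, gives further exact points of the wall. Together with $z$ they span it. ∎

> **FIT**$(A,g,s,Q,\gamma)$
> 1. Choose $v$ by (P2), and put $\kappa=\gamma/(8(N+1))$. Let $\hat g\in[-1,1]$ estimate $g(v)$ to within $\kappa$. If $s=0$ or $A$ is a point, return the constant $\hat g$.
> 2. Start with no known walls. The known walls cut the grid of each segment $[v,q]$ into at most $N+1$ pieces. Estimate the increment of $g$ over each piece to within $\kappa$. If an estimate exceeds $2\kappa$ in absolute value, find a new wall by Lemma 4 and repeat with the enlarged set of walls.
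> 3. For each known wall $H$, let $Q_H$ be the set of points where the segments cross $H$, and let $h_H=\text{FIT}(H,g_H,s-1,Q_H,\gamma/(2N))$.
> 4. Return $h(x)=\hat g+\sum_H\mathbf 1[H\text{ strictly separates }x\text{ from }v]\ h_H(\pi_H(x))$, where $\pi_H(x)$ is the point at which $[v,x]$ crosses $H$.

**Lemma 5.** *FIT returns an $(s,(N+1)^s)$-sum $h$ with $|h-g|\le\gamma$ on $Q$. For fixed $s$, its time and number of samples are polynomial.*

*Proof.* We use induction on $s$. Step 2 finds at most $N$ walls. When it ends, every piece has increment at most $3\kappa$ in absolute value. The difference $g(q)-g(v)$ is the sum of these increments and of the jumps $g_H(\pi_H(q))$ at the known walls crossed by $[v,q]$. The points of $Q_H$ are regular in $H$ by (P2). So the error at $q$ is at most $\kappa+3\kappa(N+1)+N\gamma/(2N)\le\gamma$.

Write $H=\{\ell_H=0\}$ with $\ell_H(v)<0$. When $\ell_H(x)>0$, an affine inequality $\ell(\pi_H(x))>0$ is equivalent to

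$$\ell_H(x)\,\ell(v)-\ell_H(v)\,\ell(x)>0,$$

which is affine in $x$. So each term of $h_H$ becomes a term of $h$ with one more inequality, namely $\ell_H(x)>0$. The number of terms is at most $1+N(N+1)^{s-1}\le(N+1)^s$.

The recursion has depth at most $s$ and branching at most $N$. Each level increases the bit lengths and the inverse accuracies polynomially. ∎

*Proof of Theorem 2.* Generate the test points of Lemma 2 to within $\omega/2$. Keep those with positive coordinates, and move each by less than $\omega/2$ to a regular point, using (P2). Run FIT on $(E,p_j,r)$ with this list and accuracy $\gamma/2$, to obtain $h_j$.

Then $f=p_j-h_j$ is an $(r,M)$-sum. If (1) failed, Lemma 2 would give a test point $q$ with $|f|\ge\gamma$ on the whole ball of radius $\omega$ around $q$. This ball lies in the interior of $\Delta$, so it contains a point of our list, contradicting Lemma 5. ∎

## C Omitted proofs from Section 4

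### Proof of Theorem 3

We obtain error $O(\epsilon)$, which suffices after rescaling. Draw $Q$ once, with $\zeta=\epsilon$, and let $m$ be the number of samples in Step (2). Let $\Gamma\subset K$ be a set of $O(d/\delta)^d$ points that comes within $\ell_1$-distance $\delta/4$ of every point of $K$.

Divide time into $B=\lceil\epsilon^{-2}\ln|\Gamma|\rceil$ equal blocks. We take $T_0$ large enough that each block has at least $m/\epsilon$ rounds, and that the leftover rounds form at most an $\epsilon$ fraction.

In each block, place the $m$ samples of Step (2) at uniformly random distinct rounds. The types met at any test point are then a sample without replacement from the block, so Hoeffding's inequality applies. The average responses in the block are $(r,\tau)$-sums. Let $U_b$ be the average utility function of block $b$. By Lemma 3, with probability at least $1-2\epsilon$ we get a function $\hat U_b$ that is within $\epsilon/4$ of $x\mapsto\mathbb E\,U_b(X(x))$ on $K$.

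Run Hedge on $\Gamma$, with one step per block and the rewards $\hat U_b$ clipped to $[0,1]$. In the other rounds of block $b$, play $X(x_b)$, where $x_b$ is Hedge's choice. Exploration, estimation error, failed blocks and Hedge's regret each cost $O(\epsilon)$ per round in expectation.

So for every $x\in\Gamma$, the expected average utility is at least $\mathbb E\,U(X(x))-O(\epsilon)$, where $U$ refers to the whole sequence. Every $x^*\in\Delta$ has some $x\in\Gamma$ within $3\delta/4$, and then $X(x)$ stays within $\delta$ of $x^*$. The bound follows. ∎

### Proof of Theorem 4

Given margins $m_{\theta,j}\ge0$, let $\Phi(m)$ be the maximum of $\sum_\theta P(\theta)\,u_l(x,j_\theta)$ over all $x\in\Delta$ and all assignments $(j_\theta)$ such that

$$u_f(\theta,x,j_\theta)\ge u_f(\theta,x,j')+m_{\theta,j_\theta}\qquad\text{for all }\theta\text{ and }j'\ne j_\theta .$$

If nothing is feasible, let $\Phi(m)=0$. Then $\Phi(0)=\mathrm{OPT}$.

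Raise the at most $\tau k$ margins from $0$ to $2\delta$, one at a time. Raising $m_{\theta,j}$ affects only the assignments with $j_\theta=j$. So the drop in $\Phi$ is at most the drop in the maximum $\Phi_{\theta,j}\in[0,1]$ over these assignments.

For $\Phi_{\theta,j}$, raising the margin is the same as lowering the $d$ payoffs of type $\theta$ for action $j$ by $2\delta$. This shift changes the distribution of the payoffs by at most $2d\delta/\sigma$ in total variation. So the expected drop is at most $2d\delta/\sigma$ in each step.

When all margins are $2\delta$, moving $x$ by $\delta$ in $\ell_1$ changes no best response and costs the leader at most $\delta$. Hence $V_\delta$ is at least the final value of $\Phi$ minus $\delta$, and

$$\mathbb E[\mathrm{OPT}-V_\delta]\le2\tau kd\,\delta/\sigma+\delta\le3\tau kd\,\delta/\sigma .$$

Now take $\delta=\epsilon\sigma/(3\tau kd)$. Theorem 1 with $\zeta=\epsilon$ gives (i), after rescaling $\epsilon$. For (ii), we have $T_0\le(C/\epsilon)^{ck^2}$ for an absolute constant $c$ and some $C=(k^kd\tau/\sigma)^{O(1)}$. Apply Theorem 3 with $\epsilon=CT^{-1/(ck^2)}$. If this is at least 1, the regret bound is trivial. ∎

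### Proof of Theorem 5

Choose a uniformly random set of $r$ leader actions $i_1,\dots,i_r$, and independent thresholds $a_1,\dots,a_r$ uniform on $[1/(4r),1/(2r)]$. Define

$$\ell_m(x)=x_{i_m}-a_m\quad(1\le m\le r),\qquad\ell_0=2k\delta-\sum_{m\ge1}\ell_m .$$

The window $W$ is the set where $\ell_0,\dots,\ell_r$ are all positive. Since $d\ge k$ and $\delta\le1/(4k)$, some strategy has $\ell_m=2\delta$ for every $m$. All strategies within $\ell_1$-distance $\delta$ of it lie in $W$.

For $0\le m\le r$, let $C_m$ be the cone where $\ell_i<0$ for $i<m$ and $\ell_i>0$ for $i>m$. Split $C_m$ according to the sign of $\ell_m$. The alternating sum then telescopes, and the $\ell_i$ are never all negative. So, away from the hyperplanes,

$$\sum_{m=0}^r(-1)^m\mathbf 1_{C_m}=\mathbf 1_W.\tag{6}$$

For each $m$, consider $k$ options. There is a *null* option with payoff 0, and there are $r$ others with payoffs $\ell_i$ for $i<m$ and $-\ell_i$ for $i>m$. The null option is strictly best exactly on $C_m$. We create types by matching these options to the follower actions $0,\dots,r$.

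- For even $m$, match the null option to action 0. Match the rest to $1,\dots,r$ in each of the $r$ cyclic orders. This gives $r$ types, of which $r\mathbf 1_{C_m}$ play action 0.
- For odd $m$, match each non-null option in turn to action 0. Match the rest to $1,\dots,r$ in each of the $r$ cyclic orders. This gives $r^2$ types, of which $r(1-\mathbf 1_{C_m})$ play action 0.

Use the uniform prior on the resulting $\tau\le kr^2$ types. Away from ties, the actions $1,\dots,r$ are always equally likely. By (6), $p_0=p^*+(r/\tau)\mathbf 1_W$ for a constant $p^*$ that depends only on $k$, and $r/\tau\ge1/k^2$. Give the leader utility 1 for action 0 and utility 0 otherwise. Then $V_\delta\ge p^*+1/k^2$, so a successful output lies in $W$ or at a tie.

Fix a strategy $x$. Each tie at $x$ is a nontrivial linear equation in the thresholds, so it has probability zero. For $x$ to lie in $W$, all $r$ chosen coordinates must exceed $1/(4r)$. Fewer than $4r$ coordinates do, so this has probability at most $(4r/d)^r$. In addition, each $a_m$ must fall in a given interval of length $2k\delta$, which has probability at most $8rk\delta$. Hence

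$$\Pr[x\in W]\le\pi:=(32k^3\delta/d)^r .$$

Finally, run the algorithm against responses drawn from the fixed distribution that holds outside $W$. This run is independent of the instance. It can be coupled to agree with the true run until one of its strategies lies in $W$ or at a tie. It names at most $n+1$ strategies, including its output. So the true run succeeds with probability at most $(n+1)\pi$, which must be at least $2/3$. ∎
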